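\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\bs}{\mathbf{b}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pself}{p^{\mathrm{self}}}
\newcommand{\punif}{p^{\mathrm{unif}}}
\newcommand{\phot}{p^{\mathrm{hot}}}

\title{From Fixed Patterns to Sparse Attention:\\ A Short Proof That Chain-of-Thought Makes Parity Easy to Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chain-of-thought (CoT) supervision can reduce the data that a Transformer needs by an exponential factor. Wen, Zhang, Lin and Zhang established this for parity. Their main theorem says that a one-layer Transformer, trained by mini-batch SGD on $\tilde O(n)$ CoT sequences, predicts every step correctly and attends only to the relevant secret bit. We give a short proof of that theorem, with the same model, initialization and hyperparameters, and including its claim about logarithmic precision. We prescribe the ReLU gates and attention patterns in advance, and then check that the resulting weights reproduce them. One estimate handles all the feed-forward gradients, and a second handles the attention gradient. The only outside result used is the Azuma--Hoeffding inequality.
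\end{abstract}

\section{Introduction}

Language models solve harder problems when they write out intermediate steps \cite{wei}. One explanation is that a chain of thought (CoT) enlarges the class of functions a Transformer can compute \cite{feng,merrill}. Wen, Zhang, Lin and Zhang \cite{wen} gave another: CoT can make a function easier to learn even when the model can already represent it. Their example is the parity of $k$ secret bits among $n$. Without CoT, a memory-bounded Transformer needs $2^{\Omega(k)}$ samples. With CoT, three SGD steps on $\tilde O(n)$ samples suffice, and the attention becomes one-hot \cite[Theorem~3]{wen}.

The mechanism behind the positive result is easy to describe, but its proof is long. It has more than twenty lemmas, tracks seven auxiliary statistics, and splits the attention update into six families of terms. The difficulty is that the embeddings are not orthogonal, all weights move together, and the sample is too small to bound the gradient noise one position at a time. We know of no other proof. Related results on parity use different models (Section~\ref{sec:related}).

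In this paper we prove the full theorem from five short lemmas. We keep the three training phases identified in \cite{wen}, and we reprove the two concentration tools that we borrow from there. Our contributions are three simplifications.

\begin{enumerate}[leftmargin=*]
\item \textbf{One feed-forward estimate.} With gates and attention prescribed, all six feed-forward gradients (two weight blocks, three steps) are the same expression evaluated at different attention patterns. Lemma~\ref{lem:ffn} estimates it once, for a single neuron. Overlaps between the neurons active at different positions never have to be computed.
\item \textbf{One attention estimate.} We write the softmax gradient as a sum over pairs of positions. A single bound then controls all of its sampling noise, and only pairs containing the secret index have nonzero mean (Lemma~\ref{lem:attn}).
\item \textbf{One comparison with SGD.} A deterministic stability argument transfers the result to the true dynamics. It accounts at once for the ReLU, the hinge, the softmax tails, the last attention update and rounding (Appendix~\ref{app:final}).
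\end{enumerate}

\section{Motivating Example: Learning One XOR}

A single CoT step already shows the signal. Let $\alpha$ be the current bit of the chain and $\beta$ the next secret bit, independent and fair. The label is $y(\alpha,\beta)=2(\alpha\oplus\beta)-1$, which is uncorrelated with $\beta$.

Now take a neuron with a gate $g(\alpha)\in\{0,1\}$, where $g(0)$ and $g(1)$ are independent fair bits. Gradient descent moves its weight on the token $\beta$ in proportion to
\[
w(\beta)=\tfrac14\sum_{\alpha'\in\{0,1\}}g(\alpha')\,y(\alpha',\beta)
=\tfrac14\bigl(g(\alpha)-g(1-\alpha)\bigr)\,y(\alpha,\beta).
\]
Averaging over gates gives $\E_g[g(\alpha)w(\beta)]=y(\alpha,\beta)/16$. So a layer of such neurons computes the XOR after one step, provided that it is shown the secret token. We use this identity twice: first to draw the attention to that token, and then to obtain the correct output.

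\section{Theoretical Analysis}

\subsection{Notations and Definitions}

The setting is that of \cite{wen}, written in coordinates. Let $I=\{n+1,\dots,n+k\}$ be the set of positions at which the model makes a prediction.

\begin{definition}[Parity with CoT]
Fix an injection $S:I\to[n]$ with image $\cS$. A sequence $\bs$ consists of independent fair bits $\bs[1],\dots,\bs[n]$, followed by
\[
\bs[n+1]=0,\qquad \bs[i+1]=\bs[i]\oplus\bs[S[i]]\quad(i\in I).
\]
We call the $2^n$ possible sequences \emph{valid}. The label at $i\in I$ is the next bit written as a sign, $y_i=2\bs[i+1]-1$.
\end{definition}

\begin{definition}[Simplified Transformer]\label{def:model}
The frozen embeddings $e_{j,\beta}$, one for each position $j$ and bit $\beta$, are independent and uniform on $\{\pm d^{-1/2}\}^d$. Write $X_j=e_{j,\bs[j]}$. The trainable weights are an attention matrix $A\in\R^{d\times d}$ and the rows $(U_r,V_r)\in\R^d\times\R^d$, $r\in[2m]$, of a feed-forward network (FFN). The output $f_i$ at position $i$ is given by
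\begin{gather*}
p_{ji}=\frac{\ind(j\le i)\exp(X_j^\top AX_i)}{\sum_{l\le i}\exp(X_l^\top AX_i)},\qquad
z_i=\sum_jp_{ji}X_j,\\
a_{ri}=\ip{U_r}{X_i}+\ip{V_r}{z_i},\qquad
f_i=\sum_rh_r\,\mathrm{ReLU}(a_{ri}),
\end{gather*}
where $h_r=1/(2m)$ for $r\le m$ and $h_r=-1/(2m)$ for $r>m$.
\end{definition}

\textbf{Loss function.} Step $t\in\{0,1,2\}$ draws a fresh batch of $B$ sequences, and $\Eh_t$ denotes the average over this batch. All trainable weights take a simultaneous gradient step of size $\eta_t$ on the hinge loss $\Eh_t\sum_{i\in I}\max\{1-y_if_i,0\}$.

\subsection{Polynomial Sample Complexity with CoT}

The next two assumptions are Assumptions 1 and 2 of \cite{wen}.

\begin{assumption}[Initialization]\label{as:init}
Training starts from $A=0$, $V_r=0$ and $U_r=\sum_{i\in I}\sum_{\beta\in\{0,1\}}\nu_{r,i,\beta}\,e_{i,\beta}$, where the $\nu_{r,i,\beta}$ are independent and uniform on $\{\pm\epsilon\}$.
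\end{assumption}

\begin{assumption}[Hyperparameters]\label{as:hyper}
With $L=\log(n/\delta)$, let $n/L^5\le k\le n/L^4$ and
\[
d=kL^{1.1},\quad m=2k,\quad B=\frac{1.28\cdot10^7}{\epsilon^2}\,nL^{20},\quad
\eta_0=\eta_1=\frac{m\epsilon\sqrt B}{100L},\quad \eta_2=\frac{4k\epsilon}{3}.
\]
\end{assumption}

\begin{theorem}[Easy to Learn with CoT; Theorem 3 of \cite{wen}]\label{thm:main}
Fix constants $\delta\in(0,1)$ and $\epsilon>0$, let $n$ be sufficiently large, and let $S$ be arbitrary. Under Assumptions~\ref{as:init} and~\ref{as:hyper}, the model has $o(nk)$ trainable parameters, and three SGD steps use $\tilde O(n)$ samples. With probability at least $1-\delta$, the model after these steps satisfies
\[
\mathrm{sgn}(f_i)=y_i
\qquad\text{and}\qquad
\bigl|p_{ji}-\ind(j=S[i])\bigr|<n^{-8}
\]
for every valid sequence, every $i\in I$ and every $j\le i$. This remains true when weights and activations have $\Theta(\log n)$ bits of precision.
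\end{theorem}

The complete proof is in Appendix~\ref{app:proof}.

\emph{Proof Sketch.} We study an \emph{ideal run}. In it, neuron $r$ is active at position $i$ exactly when $\nu_{r,i,\bs[i]}>0$. The attention is declared to be uniform during the first two steps and one-hot afterwards. Each FFN weight is then a combination of embeddings whose coefficients are independent of the embeddings, so it can be estimated directly.

\textbf{Phase 1. The FFN finds the signal.} After one step, the FFN at position $i$ responds to the token at $S[i]$ with sign $y_i$. Its response to other secret tokens is at most of the same order, and its response to all remaining tokens is of smaller order.

\textbf{Phase 2. The attention follows the signal.} The attention gradient correlates these responses with $y_i$. Any two visible tokens other than the one at $S[i]$ are independent of $y_i$, even given $\bs[i]$. So the score of $S[i]$ grows much more than the others, and it leads by $\omega(\log n)$.

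\textbf{Phase 3. The FFN learns the output.} With one-hot attention, the signal of Phase 1 is no longer diluted by a factor of $n$. The same estimate now gives $y_if_i\ge\epsilon/48-o(1)$, and no pre-activation changes sign.

The ideal weights thus reproduce the prescribed gates exactly and the prescribed attention up to $n^{-\omega(1)}$. Three steps can amplify an error only polynomially, so both exact and rounded SGD follow the ideal run.

\section{Additional Related Work}\label{sec:related}

\textbf{Parity Learning.} The closest work is \cite{wen}. Besides the theorem and its three phases, we owe to it the observation that the gates are determined by $\nu$, the effective weight $\kappa$, the embedding estimate (Lemma~\ref{lem:embed}), and the martingale along the chain behind Lemma~\ref{lem:sample}. Earlier, Wies, Levine and Shashua \cite{wies} showed that intermediate supervision lets recurrent networks learn parity.

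\textbf{Chain-of-Thought.} Kim and Suzuki \cite{kim} learn parity with CoT in one gradient step. They use one-hot positions, a fixed link function and $\Omega(n^{2+c})$ samples for a constant $c>0$. Huang et al.\ \cite{huang} extend that setting to several layers and to internalized CoT. Tsilivis et al.\ \cite{tsilivis} study internalization with linear attention and a fixed nonlinearity. These results do not cover the trained ReLU layer and random embeddings of Theorem~\ref{thm:main}.

\textbf{Transformer Optimization Dynamics.} Analyses in which a few gradient steps train a readout and then the attention appear in \cite{oymak,bietti}. Vural et al.\ \cite{vural} give one for a recall task with finite samples and random embeddings. Reading a weight through its coefficients on nearly orthogonal embeddings is the associative-memory view of Bietti et al.\ \cite{bietti}. Comparing SGD with a run whose ReLU gates are frozen is the pseudo-network technique of \cite{liliang,allenzhu}. We prescribe the attention as well, and finish with the usual consistency-and-stability argument of numerical analysis.

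\section{Conclusion and Future Work}

The theorem of \cite{wen} reduces to two gradient estimates and a stability argument. The reduction also shows which relations among the hyperparameters matter. For example, with retuned learning rates the batch size can be lowered from order $n\log^{20}n$ to $n\log^8n$ (Remark~\ref{rem:batch}). Our stability argument relies on the number of steps being constant. Training with many small steps, during which the attention sharpens gradually, would need a different argument.

\begin{thebibliography}{99}
\small
\bibitem{allenzhu} Z.~Allen-Zhu, Y.~Li and Y.~Liang. Learning and generalization in overparameterized neural networks, going beyond two layers. \emph{NeurIPS}, 2019. arXiv:1811.04918.
\bibitem{azuma} K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.
\bibitem{bietti} A.~Bietti, V.~Cabannes, D.~Bouchacourt, H.~J\'egou and L.~Bottou. Birth of a transformer: A memory viewpoint. \emph{NeurIPS}, 2023. arXiv:2306.00802.
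\bibitem{feng} G.~Feng, B.~Zhang, Y.~Gu, H.~Ye, D.~He and L.~Wang. Towards revealing the mystery behind chain of thought: A theoretical perspective. \emph{NeurIPS}, 2023.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.
\bibitem{huang} Y.~Huang, H.~Zhu, Z.~Wang, J.~Jiao, S.~Russell, S.~Sojoudi and S.~Mei. Transformers provably learn to internalize chain-of-thought. arXiv:2605.28600, 2026.
\bibitem{kim} J.~Kim and T.~Suzuki. Transformers provably solve parity efficiently with chain of thought. \emph{ICLR}, 2025. arXiv:2410.08633.
\bibitem{liliang} Y.~Li and Y.~Liang. Learning overparameterized neural networks via stochastic gradient descent on structured data. \emph{NeurIPS}, 2018. arXiv:1808.01204.
\bibitem{merrill} W.~Merrill and A.~Sabharwal. The expressive power of transformers with chain of thought. \emph{ICLR}, 2024.
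\bibitem{oymak} S.~Oymak, A.~S.~Rawat, M.~Soltanolkotabi and C.~Thrampoulidis. On the role of attention in prompt-tuning. \emph{ICML}, 2023.
\bibitem{tsilivis} N.~Tsilivis, N.~Joshi, M.~Medvedev, J.~Kempe and N.~Srebro. Learning through internalization. arXiv:2606.20937, 2026.
\bibitem{vural} N.~M.~Vural, A.~Bietti, M.~Soltanolkotabi and D.~Wu. Learning to recall with transformers beyond orthogonal embeddings. \emph{ICLR}, 2026. arXiv:2603.15923.
\bibitem{wei} J.~Wei et al. Chain-of-thought prompting elicits reasoning in large language models. \emph{NeurIPS}, 2022.
\bibitem{wen} K.~Wen, H.~Zhang, H.~Lin and J.~Zhang. From sparse dependence to sparse attention: Unveiling how chain-of-thought enhances transformer sample efficiency. \emph{ICLR}, 2025. arXiv:2410.05459.
\bibitem{wies} N.~Wies, Y.~Levine and A.~Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. \emph{ICLR}, 2023.
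\end{thebibliography}

\appendix
\section{Omitted Proof}\label{app:proof}

\subsection{Notation and Assumptions}

Throughout, $i$ ranges over $I$, the indices $j,l$ over $[n+k]$, and $r$ over $[2m]$. All $O(\cdot)$ and $o(\cdot)$ bounds are deterministic and uniform in the indices, the sequence and $S$. Put
\[
\mu=\sqrt{\frac{\log n}{d}},\qquad \tau=\sqrt{\frac{\log n}{B}},\qquad \Lambda=\frac{\eta_0\eta_1}{2mn^2}.
\]
These are the scales of embedding overlap, sampling noise and attention scores. The analysis uses only that $d,m\le n$, $B\le n^2$, $\eta_2=2m\epsilon/3$, and
\begin{equation}\label{eq:scales}
k\mu^2=o(1),\qquad n\mu\tau=o(1),\qquad (\eta_0+\eta_1)\tau/m=o(1),\qquad \min\{m,\Lambda\}=\omega(\log n).
\end{equation}
Under Assumption~\ref{as:hyper}, these four quantities are $O(L^{-0.1})$, $O(L^{-7})$, $O(L^{-1/2})$ and $\Omega(L^{13})$. Since $\mu\ge n^{-1/2}$ and $\tau\ge1/n$, we also have
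\begin{equation}\label{eq:scales2}
k=o(n),\qquad \tau\sqrt n=o(1),\qquad \eta_0+\eta_1=o(mn).
\end{equation}

\textbf{Probability.} The Azuma--Hoeffding inequality \cite{azuma,hoeffding} says that martingale differences with $|\xi_q|\le\sigma_q$ satisfy $\Pr(|\sum_q\xi_q|>x)\le2\exp(-x^2/(2\|\sigma\|_2^2))$. We always take $x=5\|\sigma\|_2\sqrt{\log n}$, so each application fails with probability at most $n^{-10}$. Most applications go through Lemmas~\ref{lem:embed} and~\ref{lem:sample} in Appendix~\ref{app:tech}.

Each quantity to which we apply the inequality involves at most two tokens of the test sequence. Covering all valid sequences therefore takes only $O(n^4)$ applications in total. Lemmas~\ref{lem:ffn}--\ref{lem:out} are asserted on the event that all of them succeed, which has probability $1-O(n^{-6})\ge1-\delta$.

\textbf{Gates.} For a valid sequence, let $g_{ri}=\ind(\nu_{r,i,\bs[i]}>0)$ and $\bar g_{ri}=\ind(\nu_{r,i,1-\bs[i]}>0)$, and define
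\[
(s_{ri},\gamma_i)=
\begin{cases}
\bigl((g_{ri}-\bar g_{ri})/4,\ 1/16\bigr)&\text{if }i>n+1,\\
\bigl(g_{ri}/2,\ 1/4\bigr)&\text{if }i=n+1.
\end{cases}
\]
Over the choice of $\nu$, the mean of $g_{ri}s_{ri}$ is $\gamma_i$. The neurons are independent and $\sum_rh_r=0$, so Azuma--Hoeffding gives
\begin{equation}\label{eq:gates}
\frac1{2m}\sum_rg_{ri}s_{ri}=\gamma_i+o(1),\qquad \sum_rh_rg_{ri}=o(1).
\end{equation}

\subsection{The Ideal Run}

Suppose that $\ind(a_{ri}>0)=g_{ri}$ and $y_if_i<1$ on batch $t$. By the chain rule, the SGD step is then
\begin{equation}\label{eq:update}
\begin{aligned}
U_r^{(t+1)}&=U_r^{(t)}+\eta_th_r\,\Eh_t\sum_iy_ig_{ri}X_i,\\
V_r^{(t+1)}&=V_r^{(t)}+\eta_th_r\,\Eh_t\sum_{i,j}y_ig_{ri}\,p_{ji}X_j,\\
A^{(t+1)}&=A^{(t)}+\eta_t\,\Eh_t\sum_{i,j,l}y_i\,p_{ji}p_{li}\,\ip{\kappa_i^{(t)}}{X_j-X_l}\,X_jX_i^\top,
\end{aligned}
\end{equation}
where $\kappa_i^{(t)}=\sum_rh_rg_{ri}V_r^{(t)}$. The last line holds because the derivative of $\ip{\kappa}{z_i}$ in the score $X_j^\top AX_i$ is $p_{ji}\ip{\kappa}{X_j-z_i}$. A general SGD step has the same form, with $\ind(a_{ri}>0)$ in place of $g_{ri}$ and $y_i\ind(y_if_i<1)$ in place of $y_i$.

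Consider three fixed attention patterns:
\[
\pself_{ji}=\ind(j=i),\qquad \punif_{ji}=\ind(j\le i)/i,\qquad \phot_{ji}=\ind(j=S[i]).
\]

\begin{definition}[Ideal Run]
The ideal run starts from Assumption~\ref{as:init} and follows \eqref{eq:update}. In place of the softmax it uses $p=\punif$ at times $t=0,1$ and $p=\phot$ at times $t=2,3$. Its output is $f_i=\sum_rh_rg_{ri}a_{ri}$, with $z_i$ and $a_{ri}$ as in Definition~\ref{def:model}.
\end{definition}

Until Appendix~\ref{app:final}, all quantities refer to this run. Because $V^{(0)}=0$, we have $A^{(1)}=0$. Because $\phot_{ji}\phot_{li}=0$ for $j\ne l$, we have $A^{(3)}=A^{(2)}$. Finally, define
\[
G_r^{(t)}(p)=\Eh_t\sum_{i,j}y_ig_{ri}\,p_{ji}X_j.
\]
Step $t$ adds $\eta_th_rG_r^{(t)}(\pself)$ to $U_r$, and adds $\eta_th_rG_r^{(t)}(p)$ to $V_r$, where $p$ is the current pattern.

\subsection{First Step: The FFN Gradient}

\begin{lemma}\label{lem:ffn}
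For each $t\in\{0,1,2\}$ and every valid sequence,
\begin{gather*}
\ip{G_r^{(t)}(\pself)}{X_i}=O(\tau),\qquad
\ip{G_r^{(t)}(\phot)}{X_{S[i]}}=y_is_{ri}+o(1),\\
n\,\ip{G_r^{(t)}(\punif)}{X_j}=
\begin{cases}y_is_{ri}+o(1)&\text{if }j=S[i],\\ o(1)&\text{if }j\notin\cS.\end{cases}
\end{gather*}
\end{lemma}

\begin{proof}
Condition on $\nu$ and expand
\[
G_r^{(t)}(p)=\sum_{j,\beta}\lambda_{j,\beta}\,e_{j,\beta},\qquad
\lambda_{j,\beta}=\Eh_t\sum_iy_i\,p_{ji}\,g_{ri}\ind(\bs[j]=\beta).
\]
Let $\bar\lambda_{j,\beta}$ be the mean of $\lambda_{j,\beta}$. Lemma~\ref{lem:sample} with $J=\{j\}$ gives $\lambda_{j,\beta}=\bar\lambda_{j,\beta}+O(\tau\|p_{j\cdot}\|_2)$, and shows that only the term with $S[i]=j$ contributes to the mean. So $\bar\lambda_{j,\beta}=0$ for $j\notin\cS$, while every valid sequence satisfies
\[
\bar\lambda_{j,\bs[j]}=p_{ji}\,y_is_{ri}\qquad\text{for }j=S[i].
\]
Indeed, if $i>n+1$, the two bits at positions $i$ and $S[i]$ are uniform on $\{0,1\}^2$, and flipping the first negates $y_i$ and turns $g_{ri}$ into $\bar g_{ri}$. If $i=n+1$, the first bit is constant and the second is fair.

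Put $\rho=\max_ip_{S[i],i}$, so that $\|\lambda\|_2=O(\rho\sqrt k+\tau\|p\|_F)$. The vector $\lambda$ depends only on $\nu$ and the batch. Lemma~\ref{lem:embed} therefore gives
\[
\ip{G_r^{(t)}(p)}{e_{j,\beta}}=\bar\lambda_{j,\beta}+O\bigl(\tau\|p_{j\cdot}\|_2+\mu\rho\sqrt k+\mu\tau\|p\|_F\bigr).
\]
The table lists upper bounds for each pattern. The last column uses $\mu\sqrt k=o(1)$ and $\tau\sqrt n=o(1)$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $\|p_{j\cdot}\|_2$ & $\rho$ & $\|p\|_F$ & error\\
\midrule
$\pself$ & $1$ & $0$ & $\sqrt k$ & $O(\tau)$\\
$\phot$ & $1$ & $1$ & $\sqrt k$ & $o(1)$\\
$\punif$ & $\sqrt k/n$ & $1/n$ & $\sqrt{k/n}$ & $o(1/n)$\\
\bottomrule
\end{tabular}
\end{center}
Since $n\punif_{S[i],i}=n/i=1+o(1)$, the lemma follows.
\end{proof}

After the first step, the normalized response of the FFN at position $i$ to the token at $j$ is
\[
c_{ij}=\frac{2mn}{\eta_0}\ip{\kappa_i^{(1)}}{X_j}=\frac1{2m}\sum_rg_{ri}\cdot n\,\ip{G_r^{(0)}(\punif)}{X_j}.
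\]
It depends on the sequence only through $\bs[i]$ and $\bs[j]$. By Lemma~\ref{lem:ffn} and \eqref{eq:gates},
\begin{equation}\label{eq:response}
c_{ij}=O(1),\qquad y_i\,c_{i,S[i]}=\gamma_i+o(1),\qquad \frac1i\sum_{l\le i}c_{il}=o(1).
\end{equation}
The last estimate holds because $c_{il}=o(1)$ outside the $k=o(n)$ secret positions.

\subsection{Second Step: The Attention Gradient}

\begin{lemma}\label{lem:attn}
For every valid sequence, the score $X_j^\top A^{(2)}X_i$ is at least $(1/64-o(1))\Lambda$ if $j=S[i]$, and is $o(\Lambda)$ otherwise. Consequently, the softmax of these scores is within $n^{-\omega(1)}$ of $\phot$ in every entry.
\end{lemma}

\begin{proof}
Condition on the embeddings, $\nu$ and batch $0$. Fix a key $e=e_{j^*,\beta}$ and a query $e'=e_{i^*,\beta'}$, with $i^*\in I$, that occur in a valid sequence. By \eqref{eq:update},
\[
\frac{e^\top A^{(2)}e'}{\Lambda}=\sum_{j,l}\Eh_1\sum_iy_i\phi_{ijl},\qquad
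\phi_{ijl}=\ind(j,l\le i)\,\frac n{i^2}\,(c_{ij}-c_{il})\,\ip e{X_j}\ip{X_i}{e'}.
\]
Put $u_j=\ind(j=j^*)+\mu$ and $v_i=\ind(i=i^*)+\mu$. Distinct embeddings have inner product $O(\mu)$ by Lemma~\ref{lem:embed}. Hence
\[
|\phi_{ijl}|=O(u_jv_i/n),\qquad \|u\|_1=O(n\mu),\qquad \|v\|_1=1+k\mu,\qquad \|v\|_2=O(1).
\]

\emph{Noise.} The function $\phi_{ijl}$ depends only on $\bs[i]$, $\bs[j]$ and $\bs[l]$. Apply Lemma~\ref{lem:sample} to each pair $J=\{j,l\}$. Replacing $\Eh_1$ by $\E$ costs a total of
\[
\sum_{j,l}O(\tau u_j\|v\|_2/n)=O(n\mu\tau)=o(1).
\]

\emph{Mean.} By the same lemma, only terms with $l=S[i]$ or $j=S[i]$ have nonzero mean, and terms with $j=l$ vanish. Those with $l=S[i]$ total $O(\|u\|_1\|v\|_1/n)=O(\mu+k\mu^2)=o(1)$. Summing those with $j=S[i]$ over $l$ and using \eqref{eq:response}, we obtain
\[
\frac{e^\top A^{(2)}e'}{\Lambda}=\sum_i\E\Bigl[(\gamma_i+o(1))\,\ip e{X_{S[i]}}\ip{X_i}{e'}\Bigr]+o(1).
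\]
Replace each inner product by the indicator that its two tokens coincide. This changes a summand by $O(\mu^2)$, except for the at most two summands with $i=i^*$ or $S[i]=j^*$, which change by $O(\mu)$. The total change is $O(\mu+k\mu^2)=o(1)$, so
\[
\frac{e^\top A^{(2)}e'}{\Lambda}=\ind(j^*=S[i^*])\,\gamma_{i^*}\Pr\bigl(\bs[j^*]=\beta,\ \bs[i^*]=\beta'\bigr)+o(1).
\]
When $j^*=S[i^*]$, the probability is at least $1/4$, and $\gamma_{i^*}\ge1/16$. This proves the score bounds. The softmax mass outside $S[i]$ is then at most $2n\exp(-\Lambda/100)=n^{-\omega(1)}$.
\end{proof}

\subsection{Third Step: The Output}

\begin{lemma}\label{lem:out}
For every valid sequence and every $t\le3$, the pre-activation $a_{ri}^{(t)}$ has the sign of $\nu_{r,i,\bs[i]}$ and magnitude greater than $\epsilon/2$. Moreover, $f_i^{(t)}=o(1)$ for $t\le2$, and $y_if_i^{(3)}=\epsilon\gamma_i/3+o(1)$.
\end{lemma}

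\begin{proof}
Lemma~\ref{lem:embed} gives $\ip{U_r^{(0)}}{X_i}=\nu_{r,i,\bs[i]}+O(\mu\sqrt k)$. By Lemma~\ref{lem:ffn} and \eqref{eq:scales}, each step changes this inner product by $O(\eta_t\tau/m)=o(1)$.

By Lemma~\ref{lem:ffn} and \eqref{eq:scales2}, steps $0$ and $1$ change each $\ip{V_r}{X_j}$ by $O(\eta_t/(mn))=o(1)$. The same bound holds for any convex combination $z_i$ of the $X_j$. Step $2$ adds $\eta_2h_ry_is_{ri}+o(1)$ to $\ip{V_r}{X_{S[i]}}$, since $|\eta_2h_r|=\epsilon/3$. Therefore
\[
a_{ri}^{(t)}=\nu_{r,i,\bs[i]}+\ind(t=3)\,\eta_2h_ry_is_{ri}+o(1).
\]
The middle term has magnitude at most $\epsilon/6$, which proves the first claim. Now multiply by $h_rg_{ri}$ and sum over $r$. As $g_{ri}\nu_{r,i,\bs[i]}=\epsilon g_{ri}$, we get
\[
f_i^{(t)}=\epsilon\sum_rh_rg_{ri}+\ind(t=3)\,\frac{\epsilon y_i}3\cdot\frac1{2m}\sum_rg_{ri}s_{ri}+o(1).
\]
The remaining claims follow from \eqref{eq:gates}.
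\end{proof}

\subsection{Final Proof}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are $d^2+4md=O(k^2L^{2.2})=o(nk)$ trainable parameters and $3B=\tilde O(n)$ samples. Work on the event of Lemmas~\ref{lem:ffn}--\ref{lem:out}, and fix any valid test sequence. The rest of the argument is deterministic.

Three SGD steps followed by evaluation on the test sequence form a computation with a constant number $N$ of stages. Only query positions $i\in I$ are involved. Each stage computes an array from the inputs and earlier arrays in one of three ways:
\begin{enumerate}[label=(\roman*)]
\item by polynomials of bounded degree, with $n^{O(1)}$ terms and coefficients of size $n^{O(1)}$;
\item by a softmax over the positions $j\le i$;
\item by the thresholds $\ind(a_{ri}>0)$ or, during training, $\ind(y_if_i<1)$.
\end{enumerate}
The ReLU is covered because $\mathrm{ReLU}(a)=a\,\ind(a>0)$. Call an execution \emph{$C$-accurate} if it commits an error of at most $n^{-C}$ in each entry of the inputs and of each stage. By induction over the stages, all values in such an execution have size $n^{O(1)}$, uniformly in $C\ge0$.

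\emph{Consistency.} For each constant $C$ and large $n$, the following three executions are $C$-accurate.
\begin{itemize}[leftmargin=*]
\item Exact SGD, which commits no error.
\item SGD in fixed-point arithmetic with a sufficiently large multiple of $\log n$ bits. Here the softmax is evaluated, as usual, after subtracting the largest score.
\item The ideal run. Its polynomial stages are exact by definition, and its thresholds are exact by Lemma~\ref{lem:out}. Its softmax is exact at $t=0,1$, where $A=0$. At $t=2,3$, where $A=A^{(2)}$, the softmax error is $n^{-\omega(1)}$ by Lemma~\ref{lem:attn}.
\end{itemize}

\emph{Stability.} Compare any $C$-accurate execution with the ideal run. Let $D_q$ be the largest difference between corresponding values up to stage $q$, so that $D_0\le n^{-C}$. Suppose that $D_q\le\min\{\epsilon,1\}/2$. If the next stage is a threshold, the margins in Lemma~\ref{lem:out} put both arguments on the same side of it. Otherwise the stage is $n^K$-Lipschitz in the maximum norm on the relevant range, for a constant $K$ independent of $C$. In either case,
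\[
D_{q+1}\le n^KD_q+2n^{-C}.
\]
Take $C=(K+1)N+9$. By induction, $D_q\le n^{(K+1)q-C}\le n^{-9}$ for all $q\le N$.

Thus, for both exact and rounded SGD, the final attention is within $n^{-9}<n^{-8}$ of $\phot$. By Lemma~\ref{lem:out}, the final output satisfies $y_if_i\ge\epsilon/48-o(1)>0$.
\end{proof}

\begin{remark}\label{rem:batch}
Keep $k$, $d$, $m$ and $\eta_2$ as in Assumption~\ref{as:hyper}, and take $B=n\log^8n$ and $\eta_0=\eta_1=m\sqrt B/\log^{3/4}n$. The four quantities in \eqref{eq:scales} become $O(L^{-0.1})$, $O(L^{-1})$, $O(L^{-1/4})$ and $\Omega(L^{3/2})$. So the theorem also holds for these smaller batches.
\end{remark}

\begin{remark}
The formula for $\kappa$ in \cite{wen} uses a cancellation between the two values of each chain bit. This cancellation is not available at position $n+1$, where the bit is always $0$. In fact, for $i>n+1$ one has $c_{i,S[n+1]}=y_{n+1}/8+o(1)$, which is twice the size of the signal $c_{i,S[i]}$. The term causes no difficulty here, because \eqref{eq:response} asks only for an $O(1)$ bound at the other secret positions.
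\end{remark}

\subsection{Technical Lemmas}\label{app:tech}

\begin{lemma}\label{lem:embed}
Let $w=\sum_{j,\beta}\lambda_{j,\beta}e_{j,\beta}$, where $\lambda$ is independent of the embeddings. For each $(j,\beta)$, with probability at least $1-n^{-10}$,
\[
\ip w{e_{j,\beta}}=\lambda_{j,\beta}+O(\mu\|\lambda\|_2).
\]
In particular, two distinct embeddings have inner product $O(\mu)$ with this probability.
\end{lemma}

\begin{proof}
Condition on $\lambda$ and $e_{j,\beta}$. Then $\ip w{e_{j,\beta}}-\lambda_{j,\beta}$ is a weighted sum of independent fair signs, with $d$ signs of weight $\lambda_{j',\beta'}/d$ for each $(j',\beta')\ne(j,\beta)$. The squared weights sum to at most $\|\lambda\|_2^2/d$. Apply Azuma--Hoeffding.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $J\subseteq[n+k]$ have at most two elements. For each $i\in I$, let $\phi_i$ be a fixed function of $\bs[i]$ and $(\bs[j])_{j\in J,\,j\le i}$ with $|\phi_i|\le\sigma_i$. Then $\E[y_i\phi_i]=0$ whenever $S[i]\notin J$. Moreover, with probability $1-O(n^{-10})$ over a fresh batch,
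\[
(\Eh-\E)\sum_iy_i\phi_i=O(\tau\|\sigma\|_2).
\]
\end{lemma}

\begin{proof}
Reveal the input bits with positions in $J\cap[n]$ first, and then $\bs[S[n+1]],\bs[S[n+2]],\dots$ in order. Suppose that $S[i]\notin J$. Just before $\bs[S[i]]$ is revealed, the chain bits $\bs[n+1],\dots,\bs[i]$ are known. So $\phi_i$ is known, while $y_i$ is still a fair sign.

The terms $y_i\phi_i$ with $S[i]\notin J$, listed for one sequence of the batch after another, are therefore martingale differences. They have mean zero, and by Azuma--Hoeffding they contribute $O(\tau\|\sigma\|_2)$ to the batch average. Each of the at most two remaining indices $i$ contributes an average of $B$ independent variables bounded by $\sigma_i$, which is within $O(\tau\sigma_i)$ of its mean.
\end{proof}

\end{document}
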